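# Model Averaging Prediction for Integrated Autoregressions with Nearly Linear Lag Orders and Estimated Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study averages of least squares forecasts from AR(1), …, AR($K_n$) when the data follow an AR($\infty$) process with unknown integration order $d$. Lin (2023) derived a uniform expression for the mean squared prediction error (MSPE) of such averages, for nonrandom weights and $K_n^{\max\{4d-1,3\}}=o(n)$. Under the same assumptions on the process, we prove this expression for $K_n\le n^{1-\delta}$, for every $\delta>0$ and every $d$. The limiting exponent one cannot be increased. We then analyze the forecast whose weights are estimated from the series being predicted. With a slightly enlarged Mallows penalty, its excess MSPE is asymptotically that of the best fixed weights whenever the autoregressive order is infinite, with no further condition on $K_n$. The Mallows, Shibata and Akaike averaging criteria have the same property under conditions weaker than those of Lin (2023).

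**Keywords:** Model Averaging, Same-Realization Prediction, Unit Roots, Long Autoregressions, Asymptotic Optimality

**JEL classification:** C22, C52, C53

## 1 Introduction

A forecaster who approximates a time series by an autoregression must decide how many lags to use. Model selection (MS) commits to one order, chosen for example by the criterion of Akaike (1974) or Shibata (1980). Model averaging (MA) spreads weight over many orders, for example by the Mallows criterion of Hansen (2007). In either case, what matters is the error in predicting the next value of the observed series. This is called same-realization prediction.

For a stationary AR($\infty$) process, Ing and Wei (2003) obtained the same-realization MSPE of least squares for orders up to $K_n$, where $K_n^{2+\delta}=O(n)$. Ing et al. (2010) covered integrated processes under $K_n^{\max\{4d-1,2+\delta\}}=o(n)$. The corresponding efficiency results for AIC are due to Ing and Wei (2005) and Ing et al. (2012). Huang et al. (2023) allow conditional heteroscedasticity at fixed orders. For MA, Liao et al. (2021) treat stationary autoregressions, and Peng et al. (2023) and Cui and Yang (2026) treat regression with a fixed design.

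The closest work is Lin (2023), published in extended form as Lin and Liu (2025). It gives an MSPE expression for integrated processes that is uniform in the weights, and it studies three averaging criteria. Our comparisons refer to the statements in the working paper.

That theory has three limitations. First, the admissible order falls quickly with $d$: it is $o(n^{1/3})$ for $d=1$ and $o(n^{1/7})$ for $d=2$. The latter range excludes the best order when the approximation error of AR($k$) decays like $k^{-6}$ or more slowly. Second, optimality is stated for the fixed-weight risk formula evaluated at the estimated weights. This is not the MSPE of the resulting forecast, because the weights, the coefficients and the latest observations are dependent. Third, the optimality theorems tie $K_n$ to the unknown oracle risk. For an ARIMA process with a moving average part, they require $K_n=o(\log^2 n)$.

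This paper makes the following contributions.

1. The uniform MSPE expression holds for $K_n\le n^{1-\delta}$, whatever the integration order (Theorem 1). This also enlarges the ranges of Ing and Wei (2003) and Ing et al. (2010) for a single model.
2. Throughout this range, a feasible criterion gives a forecast whose actual excess MSPE attains the oracle value (Theorem 2). It uses no knowledge of $d$ or of the decay of the coefficients.
3. The Mallows, Shibata and Akaike averaging forecasts attain the oracle value in the same sense, under weaker conditions than those of Lin (2023) (Theorem 3).

The proofs borrow several ideas. Separating the integrated regressors and decoupling the latest observations follow Ing and Wei (2003) and Ing et al. (2010). Our bound for the inverse design matrix uses logarithmic derivatives of a determinant, a device that Han (2026) applies to other random matrices. We write an average as a mixture of selection rules. This is the level-set form of the known link between nested averaging and isotonic regression (Beran and Dümbgen, 1998; Chen et al., 2023; Peng, 2023). Enlarging an unbiased risk penalty is familiar from Cavalier and Tsybakov (2001).

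Section 2 sets out the model. Section 3 treats fixed weights, Section 4 treats estimated weights, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model framework and assumptions

We observe $y_1,\dots,y_n$ from
$$A(L)(1-L)^dy_t=\epsilon_t\quad(t\ge1),\qquad y_t=0\quad(t\le0),\tag{2.1}$$
where $L$ is the lag operator. The $\epsilon_t$ are independent with mean zero and variance $\sigma^2>0$, and need not be identically distributed. The function $A(z)=1+\sum_{j\ge1}a_jz^j$ satisfies
$$A(z)\ne0\ \text{ for }|z|\le1,\qquad \sum_j j|a_j|<\infty.\tag{2.2}$$
By Wiener's lemma, $B(z)=1/A(z)=\sum_{j\ge0}b_jz^j$ satisfies $\sum_j j|b_j|<\infty$.

Write $K=K_n$, $N=n-K$ and $d_0=\max(1,d)$. Regress $y_{t+1}$ on $\mathbf y_t(k)=(y_t,\dots,y_{t-k+1})'$ by least squares over $K\le t\le n-1$. Let $\hat y_{t+1}(k)$ denote the fitted values and, for $t=n$, the forecast. Let $\mathrm{RSS}_k=N\hat\sigma^2(k)$ be the residual sum of squares.

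Let $\mathcal H_n$ be the unit simplex in $\mathbb R^K$, and let $\mathcal H_n^d$ be its subset with $w_k=0$ for $k<d$. For $\mathbf w\in\mathcal H_n$, put
$$\hat y_{t+1}(\mathbf w)=\sum_kw_k\hat y_{t+1}(k),\qquad \hat\sigma^2_{\mathbf w}=\frac1N\sum_{t=K}^{n-1}\{y_{t+1}-\hat y_{t+1}(\mathbf w)\}^2 .$$

Let $z_t=(1-L)^dy_t$, and let $z_{t,\infty}=\sum_{j\ge0}b_j\epsilon_{t-j}$ be its covariance stationary version. The best linear predictor of $z_{t,\infty}$ from $p$ lags is $-\sum_{i\le p}a_i(p)z_{t-i,\infty}$. Set $a_i(p)=0$ for $i>p$. The approximation error of AR($k$) is
$$A_k=E\Big[\sum_{i\ge1}\{a_i(k-d)-a_i\}z_{t-i,\infty}\Big]^2,\qquad k\ge d_0,$$
and is nonincreasing in $k$.

**Assumption 1.** The integer $d\ge0$ is fixed.

**Assumption 2.** There are $C,\alpha>0$ such that $\Pr(|\sum_{j=1}^mv_j\epsilon_{t+1-j}-x|\le h)\le Ch^\alpha$ for all $1\le m\le t$, unit vectors $\mathbf v\in\mathbb R^m$, real $x$ and $h>0$.

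**Assumption 3.** $\sup_tE|\epsilon_t|^q<\infty$ for every $q$.

**Assumption 4.** For some $\delta>0$, $d_0\le K_n\le n^{1-\delta}$ for all large $n$.

Assumptions 1–3 are those of Lin (2023). Assumption 4 replaces the condition $K_n^{\max\{4d-1,3\}}=o(n)$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|X\|_q=(E\|X\|^q)^{1/q}$. Constants $C$ do not depend on $n$ and may change from line to line.

## 3 Asymptotic expression of the MSPE

For $\mathbf w\in\mathcal H_n^d$, define
$$L_n^d(\mathbf w)=\frac{\sigma^2d^2}{N}+\frac{\sigma^2}{N}\sum_{i,j}w_iw_j\min(i,j)+\sum_{i,j}w_iw_jA_{\max(i,j)}.\tag{3.1}$$

**Theorem 1.** Under (2.1), (2.2) and Assumptions 1–4,
$$\lim_{n\to\infty}\ \sup_{\mathbf w\in\mathcal H_n^d}\left|\frac{E\{y_{n+1}-\hat y_{n+1}(\mathbf w)\}^2-\sigma^2}{L_n^d(\mathbf w)}-1\right|=0 .$$

Thus the integration order has no effect on the admissible exponent of $K_n$. Every exponent below one is allowed, and least squares is not defined once $K_n>n/2$.

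To describe the best weights, regard $\mathbf w$ as a distribution on the orders, with quantile function
$$k_{\mathbf w}(u)=\min\{k:w_1+\dots+w_k\ge u\},\qquad 0<u<1 .$$
The maximum of two independent uniform variables has density $2u$. Hence, for any sequence $G_k$,
$$\sum_kw_kG_k=\int_0^1G_{k_{\mathbf w}(u)}\,du,\qquad \sum_{i,j}w_iw_jG_{\max(i,j)}=\int_0^12u\,G_{k_{\mathbf w}(u)}\,du .\tag{3.2}$$

**Proposition 1.** Let $G_k$ be nonincreasing and $P_k$ arbitrary, on a finite interval of integers. Then $\mathbf w$ minimizes $\sum_{i,j}w_iw_jG_{\max(i,j)}+2\sum_kw_kP_k$ over the simplex if and only if $k_{\mathbf w}(u)$ minimizes $uG_k+P_k$ for almost every $u$.

Let $\mathbf w_n^*$ minimize $L_n^d$ over $\mathcal H_n^d$, and put $r_n=NL_n^d(\mathbf w_n^*)$. Define
$$f_k(u)=(1-u)\sigma^2k+uNA_k,\qquad F(u)=\min_{d_0\le k\le K}f_k(u).$$
Since $\min(i,j)=i+j-\max(i,j)$, (3.2) and Proposition 1 give
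$$NL_n^d(\mathbf w)=\sigma^2d^2+2\int_0^1f_{k_{\mathbf w}(u)}(u)\,du,\qquad r_n=\sigma^2d^2+2\int_0^1F(u)\,du.\tag{3.3}$$
In particular, $r_n\to\infty$ whenever infinitely many $a_j$ are nonzero, because then every $A_k$ is positive.

## 4 The MA criteria

We call a data-dependent $\hat{\mathbf w}\in\mathcal H_n$ *efficient* if
$$\frac{E\{y_{n+1}-\hat y_{n+1}(\hat{\mathbf w})\}^2-\sigma^2}{L_n^d(\mathbf w_n^*)}\longrightarrow1.\tag{4.1}$$
The expectation includes the randomness of $\hat{\mathbf w}$. All criteria below are minimized over the whole of $\mathcal H_n$, so $d$ is not used.

For a constant $\lambda\ge0$, consider
$$M_n(\mathbf w)=N\hat\sigma^2_{\mathbf w}+2\hat s\sum_kw_k\,\mathrm{pen}(k),\qquad \mathrm{pen}(k)=k+\lambda\{k^{2/3}+(K/n)^{1/3}k\},\tag{4.2}$$
where $\hat s=\hat\sigma^2(K)$ unless stated otherwise.

**Theorem 2.** Assume (2.1), (2.2) and Assumptions 1–4. Let $\lambda>0$ and let $\hat{\mathbf w}$ minimize $M_n$. There is $\kappa>0$ such that, for every $q\ge1$ and all large $n$,
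$$\|\hat y_{n+1}(\hat{\mathbf w})-\hat y_{n+1}(\mathbf w_n^*)\|_q\le C_q\,r_n^{-\kappa}\,L_n^d(\mathbf w_n^*)^{1/2}.\tag{4.3}$$
Consequently the ratio in (4.1) is $O(1)$, and $\hat{\mathbf w}$ is efficient whenever $r_n\to\infty$.

Inequality (4.3) says that the feasible forecast itself is close to the oracle forecast. No regularity of the sequence $A_k$ is needed, and the best single order need not be well separated from other orders. If the true order is finite and at most $K_n$, the excess MSPE is $O(1/n)$.

The Mallows criterion (MMA) is (4.2) with $\lambda=0$. The Shibata and Akaike criteria of Lin (2023) are
$$\mathrm{SMA}(\mathbf w)=\Big(N+2\sum_kw_kk\Big)\hat\sigma^2_{\mathbf w},\qquad \mathrm{AMA}(\mathbf w)=\log\hat\sigma^2_{\mathbf w}+\frac2N\sum_kw_kk .$$
For these three criteria we add one condition.

**Assumption 5.** $K_n^\eta+K_n^2/n=O(r_n^{1-\eta})$ for some $\eta\in(0,1)$.

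Lin (2023) requires $K_n=o(r_n^2)$ and $K_n^{\max\{4d-1,3\}}=o(n)$, which imply Assumption 5 with $\eta=1/3$. If $A_k$ decays algebraically, Assumption 5 holds for every $K_n\le n^{1/2}$ and every $d$.

**Theorem 3.** Under (2.1), (2.2) and Assumptions 1–5, the conclusions of Theorem 2 hold for the minimizers of MMA, SMA and AMA.

**Remark 1.** By Proposition 1, the minimizer of (4.2) mixes, uniformly over $u\in(0,1)$, the orders that minimize $\mathrm{RSS}_k+\hat s\,\mathrm{pen}(k)/u$. For small $u$ this order is one, so $\hat w_1>0$ almost surely. The proof of Theorem 3 shows that the same is true of SMA and AMA. For $d\ge2$, the weights below order $d$ therefore do not vanish exactly, contrary to Lemmas 7–9 of the working paper. We bound their effect on the forecast directly.

The next result gives the exact gain of feasible averaging over the best single order. It sharpens the order-of-magnitude comparison in Lin (2023). See Peng and Yang (2022) and Cui and Yang (2026) for such comparisons in regression.

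**Corollary 1.** Suppose that $A_k\sim Ck^{-\varsigma}$ with $C,\varsigma>0$. Put $\theta=1/(1+\varsigma)$ and suppose that $K_n/n^\theta\to\infty$. In the setting of Theorem 2 or Theorem 3,
$$\frac{E\{y_{n+1}-\hat y_{n+1}(\hat{\mathbf w})\}^2-\sigma^2}{\min_{d_0\le k\le K}E\{y_{n+1}-\hat y_{n+1}(k)\}^2-\sigma^2}\longrightarrow\frac{\pi\theta(1-\theta)}{\sin\pi\theta}<1 .$$

## 5 Conclusion

The MSPE expression for averaged autoregressive forecasts remains valid up to nearly linear lag orders, at every integration order. Over the same range, weights estimated from the observed series attain the oracle MSPE. We have not determined the exact boundary between $n^{1-\delta}$ and $n/2$. Nor do we claim that Assumption 5 is necessary for the unmodified criteria, or that our exponent $\kappa$ is sharp.

## Appendix A: Mathematical Proof

By rescaling, take $\sigma=1$. Decreasing $\delta$ if necessary, take $\delta\le1/3$. Put
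$$c=\delta/4,\qquad\vartheta=K/n,\qquad m=\lfloor n^{1-\delta/2}\rfloor,\qquad n'=n-m,$$
$$\ell_k=k+NA_k,\qquad \tau_k=k-NA_k,\qquad \underline u=\min(u,1-u).$$
From now on $\epsilon_s=0$ for $s\le0$ and $b_h=0$ for $h<0$. Let $\mathcal F_t=\sigma(\epsilon_s:s\le t)$ and $[X]=X-EX$. Unmarked sums over $t$ run from $K$ to $n-1$.

We write $X=\mathcal O(x)$ if, for every $q$, $\|X\|_q\le C_qx$ for all large $n$, uniformly in the order and time indices. By Hölder's inequality such bounds can be multiplied. The symbol $\rho$ denotes a positive constant that may be taken arbitrarily small.

For $d_0\le k\le K$, let $p=k-d$ and $\mathbf z_t=(z_t,\dots,z_{t-p+1})'$. Let $\Gamma$ be the covariance matrix of the stationary version of $\mathbf z_t$, and let $Q=\Gamma^{-1}$. The spectral density is bounded above and away from zero, so $\|\Gamma\|+\|Q\|\le C$. We use four classical facts.

* **Burkholder's inequality.** For martingale differences and $q\ge2$, $\|\sum X_t\|_q^2\le C_q\sum\|X_t\|_q^2$.
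* **Whittle (1960).** For nonrandom coefficients, $\sum c_{uv}[\epsilon_u\epsilon_v]=\mathcal O\big((\sum c_{uv}^2)^{1/2}\big)$.
* **Baxter (1962).** $\sum_{i\le p}|a_i(p)-a_i|\le C\sum_{i>p}|a_i|$.
* **Gohberg and Semencul (1972).** $(1+A_k)Q=T_1T_1'-T_2T_2'$. Here $T_1,T_2$ are lower triangular Toeplitz matrices with first columns $(1,a_1(p),\dots,a_{p-1}(p))'$ and $(a_p(p),\dots,a_1(p))'$.

The last two facts give numbers $\bar Q_p(h)$ such that
$$|Q_{ij}|\le\bar Q_p(j-i),\qquad \sum_{h\in\mathbb Z}\bar Q_p(h)\le C.\tag{A.1}$$

Let $U_t\in\mathbb R^d$ have coordinates
$$U_{t,j}=N^{1/2-j}(1-L)^{d-j}y_t=N^{1/2-j}\sum_{h<t}b_h^{(j)}\epsilon_{t-h},$$
where $b_h^{(j)}$ are the coefficients of $B(z)(1-z)^{-j}$. We have $b^{(j)}_h\sim B(1)h^{j-1}/(j-1)!$. Thus every innovation has a coefficient of size $O(n^{-1/2})$ in $U_t$ for $t\le n$.

The vector $\mathbf s_t=(U_t',\mathbf z_t')'$ is an invertible linear transform of $\mathbf y_t(k)$. Blocks of dimension zero are omitted throughout. Define
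$$e_t(k)=\sum_{i\ge1}\{a_i(p)-a_i\}z_{t+1-i}=\sum_{h\ge0}\gamma_h\epsilon_{t-h},\qquad |\gamma|_1=\sum_h|\gamma_h|,$$
so that $\sum_h\gamma_h^2=A_k$. Define also
$$\hat\Omega=\frac1N\sum_t\mathbf s_t\mathbf s_t'=\begin{pmatrix}V&W'\\W&\hat\Gamma\end{pmatrix},\qquad \mathbf g=\frac1{\sqrt N}\sum_t\mathbf s_t\epsilon_{t+1}=\begin{pmatrix}\mathbf g_U\\\mathbf g_z\end{pmatrix},\qquad \mathbf g^e=\frac1{\sqrt N}\sum_t\mathbf s_te_t(k).$$
A superscript $\circ$ restricts these sums to $t<n'$. The notation $\mathbf g_z(I)$ restricts the sum to an interval $I\subset[K,n-1]$.

The variable $y_{t+1}$ is a fixed linear function of $\mathbf s_t$ plus $\epsilon_{t+1}+e_t(k)$. Therefore
$$\mathcal E_k:=\sqrt N\{y_{n+1}-\hat y_{n+1}(k)-\epsilon_{n+1}\}=\sqrt Ne_n(k)-\mathbf s_n'\hat\Omega^{-1}(\mathbf g+\mathbf g^e),\tag{A.2}$$
$$\mathrm{RSS}_k=\sum_t\{\epsilon_{t+1}+e_t(k)\}^2-(\mathbf g+\mathbf g^e)'\hat\Omega^{-1}(\mathbf g+\mathbf g^e).\tag{A.3}$$

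**Lemma 1.**

(i) $\sum_h(h+1)|\gamma_h|\le C$ and $k|\gamma|_1\le C\min(1,n^{-c}\ell_k^{1/2})$.

(ii) $\|\sum_{t\in I}(E\mathbf z_t\mathbf z_t'-\Gamma)\|\le C$ for every $I\subset[K,n-1]$.

(iii) $U_t$ and $\mathbf g_U$ are $\mathcal O(1)$, and $\mathbf s_t$ and $\mathbf g$ are $\mathcal O(k^{1/2})$. Moreover, $W=\mathcal O((k/n)^{1/2})$ and $\mathbf g^e=\mathcal O(k^{1/2}|\gamma|_1)$.

*Proof.* (i) Baxter's inequality and (2.2) give $\sum_ii|a_i(p)-a_i|\le C$ and $\sum_i|a_i(p)-a_i|\le C/k$. Convolving with $(b_h)$ gives the first claim and $k|\gamma|_1\le C$. If $k>n^{1/6}$, this bound is at most $Cn^{-1/12}\ell_k^{1/2}$. If $k\le n^{1/6}$, split $|\gamma|_1$ at $h=n^{1/3}$ to get
$$k|\gamma|_1\le Cn^{1/6}(n^{1/6}A_k^{1/2}+n^{-1/3})\le Cn^{-1/6}\ell_k^{1/2}.$$
Both cases suffice, since $c\le1/12$.

(ii) For $0\le i,j<p$, the $(i,j)$ entry is $-\sum_{t\in I}\sum_{h\ge t-i}b_hb_{h+i-j}$. Since $t-i\ge1$, the absolute row sums of this symmetric matrix are at most $\sum_hh|b_h|\sum_h|b_h|$.

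(iii) The first four bounds follow from Burkholder's inequality. Each entry of $W$ has the form
$$\sum_{1\le u,v\le n}c_{uv}\epsilon_u\epsilon_v,\qquad|c_{uv}|\le Cn^{-3/2}.\tag{A.4}$$
Its mean is $O(n^{-1/2})$, and its centered part is $\mathcal O(n^{-1/2})$ by Whittle's inequality. The $U$-coordinates of $\mathbf g^e$ have the same form with $|c_{uv}|\le C|\gamma|_1/n$, so they are $\mathcal O(|\gamma|_1)$.

For a $z$-coordinate of $\mathbf g^e$, the centered part is
$$\sum_{h,h'}b_h\gamma_{h'}N^{-1/2}\sum_t[\epsilon_{t-i-h}\epsilon_{t-h'}]=\mathcal O(|\gamma|_1).$$
The normal equations give $\sum_hb_h\gamma_{h+i}=0$ for $0\le i<p$. Hence the mean is $-N^{-1/2}\sum_t\sum_{h\ge t-i}b_h\gamma_{h+i}=O(|\gamma|_1)$. ∎

When $k$ exceeds $\sqrt n$, the Cauchy–Schwarz inequality is too crude for (A.2). The next two lemmas recover the missing factor $\sqrt k$.

**Lemma 2.** Consider a product of $n_1$ factors $\epsilon_u$ called anchors, $n_2$ centered pairs $[\epsilon_u\epsilon_v]$, and $n_3$ further factors $\epsilon_u$. Call its $n_1+2n_2+n_3$ subscripts slots. Let $\bar n\ge p\ge1$, and let $\mathcal S$ be a set of assignments of integers to the slots such that:

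* each slot lies in a fixed interval of length $2\bar n$;
* each anchor lies in a fixed interval of length $p$;
* the difference $u-v$ in each pair lies in a fixed interval of length $2p$.

Then
$$\sum_{\mathcal S}|E(\text{product})|\le C\,\bar n^{(n_2+n_3)/2}p^{(n_1+n_2)/2}.\tag{A.5}$$
Suppose in addition that $n_3=0$ and that the slots are partitioned into $n_1$ groups of odd size. Suppose that in each group a fixed signed sum of all its slots is constant on $\mathcal S$. Then
$$\sum_{\mathcal S}|E(\text{product})|\le C(\bar np)^{n_2/2}.\tag{A.6}$$
The constants depend only on $n_1,n_2,n_3$ and the moment bounds.

*Proof.* The expectations are bounded. It therefore suffices to count assignments with nonzero expectation that induce a given partition of the slots into classes of equal value. Every class must contain at least two slots.

Join two classes if they contain the two slots of a pair. By independence, the expectation factorizes over the connected components. A component consisting of one factor has mean zero. Hence at most $(n_2+n_3)/2$ components contain no anchor.

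Suppose that the values of $D$ of the classes determine the assignment, and choose these values in turn. The first class chosen in an anchor-free component has $O(\bar n)$ possible values. Every other class has $O(p)$. The count is thus at most
$$Cp^D(\bar n/p)^{(n_2+n_3)/2}.$$
Using all classes gives $D\le(n_1+2n_2+n_3)/2$, which proves (A.5).

For (A.6), mark classes as follows. Choose a group that meets no marked class. Its equation has an odd number of terms with coefficients $\pm1$, so some class has a nonzero total coefficient in it. Mark that class, and repeat until every group meets a marked class.

Each chosen equation involves its own marked class and no class marked earlier. Solving the equations in reverse order determines the marked values from the unmarked ones. The marked classes contain at least $n_1$ slots, so at most $n_2$ classes are unmarked. We may therefore take $D\le n_2$. ∎

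**Lemma 3.** Let $\Delta=\hat\Gamma-E\hat\Gamma$. For each fixed $j\ge0$, uniformly in $s\le n$ and in intervals $I$:

(i) $\Delta=\mathcal O(p^\rho(p/n)^{1/2})$;

(ii) $\mathbf z_n'Q(\Delta Q)^j\mathbf g_z=\mathcal O(p^{1/2}(p/n)^{j/2})$;

(iii) $\mathbf z_s'Q\mathbf g_z(I)=\mathcal O(\{p(|I|+p)/n\}^{1/2})$;

(iv) $\mathbf z_n'Q(\Delta Q)^jW=\mathcal O((p/n)^{(j+1)/2})$.

*Proof.* Let $q$ be even. Note that
$$\Delta_{ii'}=N^{-1}\sum_{h,h'}b_hb_{h'}\sum_t[\epsilon_{t-i-h}\epsilon_{t-i'-h'}].$$

(i) Expand $E\operatorname{tr}\Delta^q$. Fix the first matrix index and all the lags $h,h'$. The slots then determine the remaining matrix and time indices. Apply (A.5) with $(n_1,n_2,n_3)=(0,q,0)$ and $\bar n=n$, and sum over the fixed quantities. This gives $E\|\Delta\|^q\le Cp(p/n)^{q/2}$. Take $q\ge1/\rho$.

(ii) Expand the product. Fix the lag in every moving average and the offset between the two indices of every $Q$. By (A.1), the summability of $(b_h)$ and Minkowski's inequality, it suffices to bound
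$$N^{-j-1/2}\sum\chi\cdot\epsilon_{n-i_0-h_0}\prod_{l=1}^j[\epsilon_{t_l-i_{l-1}-h_l}\epsilon_{t_l-i_l-h_l'}]\cdot[\epsilon_{t-i_j-h}\epsilon_{t+1}]\tag{A.7}$$
uniformly in the integer shifts $h_0,h_l,h_l',h$. The sum is over $0\le i_0,\dots,i_j<p$ and $K\le t_1,\dots,t_j,t<n$. The coefficients $\chi$ are nonrandom, may depend on these indices, and satisfy $|\chi|\le1$. The last pair may be written as centered because its first subscript is at most $t$ whenever $\chi\ne0$.

Read from left to right, the slots determine all summation indices. The first slot minus the sum of the $j+1$ within-pair differences is constant, and this equation has $2j+3$ terms. In the $q$th power of (A.7), take each copy as a group and its first factor as an anchor. Then (A.6), with $n_2=q(j+1)$, bounds the $L^q$ norm by $CN^{-j-1/2}(np)^{(j+1)/2}$.

(iii) Use the same argument with $j=0$, with $s$ in place of $n$ in the anchor, and with $\bar n=|I|+p$.

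(iv) Treat each column of $W$ separately. By (A.4), the last pair in (A.7) is replaced by $\epsilon_u\epsilon_v$, summed over $1\le u,v\le n$, and the prefactor becomes $CN^{-j}n^{-3/2}$. Apply (A.5) with $(n_1,n_2,n_3)=(q,qj,2q)$. The $L^q$ norm is at most $Cn^{-j-3/2}n^{(j+2)/2}p^{(j+1)/2}$. ∎

**Lemma 4.** The matrix $G=\sum_t\mathbf y_t(K)\mathbf y_t(K)'$ satisfies $G^{-1}=\mathcal O(K^{4+6/\alpha})$.

*Proof.* Let $P$ be a nonzero real polynomial of degree at most $K$ in finitely many innovations with positive indices. Their distributions are continuous, so $P\ne0$ almost surely. As a function of one variable, $\partial P/\partial\epsilon_u$ divided by $P$ is a sum of at most $K$ terms $1/(\epsilon_u-\text{root})$. It can exceed $x$ in modulus only if $\epsilon_u$ is within $K/x$ of the real part of a root. Conditioning on the other variables, Assumption 2 gives
$$\Pr(|\partial P/\partial\epsilon_u|>x|P|)\le CK(K/x)^\alpha.\tag{A.8}$$

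For $0\le s\le n-2K$, consider the symmetric matrix $H_s=(y_{s+i+j-1})_{i,j=1}^K$. Its rows are the vectors $\mathbf y_t(K)'$, $s+K\le t<s+2K$, with coordinates reversed. Hence $\|G^{-1}\|\le\|H_s^{-1}\|^2$.

Condition on $\mathcal F_s$. By (2.1), the vectors $(y_{s+u})_{u=1}^{2K-1}$ and $(\epsilon_{s+u})_{u=1}^{2K-1}$ are related by an affine bijection. Thus $P=\det H_s$ is a polynomial of degree at most $K$ in these innovations. It is nonzero, because the reversal matrix is an invertible matrix of the form $H_s$.

Apply (A.8) to $P$ and to each of its first partial derivatives that is not identically zero. Outside an event of conditional probability $CK^{3+\alpha}x^{-\alpha}$, all second derivatives of $\log|P|$ in the innovations are at most $2x^2$ in modulus. By the chain rule,
$$\frac{\partial}{\partial y_{s+u}}=\sum_{j=0}^{2K-1-u}\phi_j\frac{\partial}{\partial\epsilon_{s+u+j}},$$
where $\phi_j$ are the absolutely summable coefficients of $A(z)(1-z)^d$. So, outside the same event, all the numbers
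$$D_{uv}=\frac{\partial^2\log|P|}{\partial y_{s+u}\partial y_{s+v}}=-\operatorname{tr}(H_s^{-1}J_uH_s^{-1}J_v),\qquad (J_u)_{ij}=1\{i+j-1=u\},$$
are at most $Cx^2$ in modulus.

Let $\mathbf v(z)=(1,z,\dots,z^{K-1})'$, where the transpose involves no conjugation. Then $\sum_uz^{u-1}J_u=\mathbf v(z)\mathbf v(z)'$. The symmetry of $H_s$ gives
$$\{\mathbf v(z)'H_s^{-1}\mathbf v(\omega)\}^2=-\sum_{u,v}z^{u-1}\omega^{v-1}D_{uv}.$$
Take moduli and average over $|z|=|\omega|=1$. By Parseval's identity, the squared Frobenius norm of $H_s^{-1}$ is at most $CK^2x^2$. After rescaling $x$,
$$\Pr(\|H_s^{-1}\|>K^{2+3/\alpha}x\mid\mathcal F_s)\le Cx^{-\alpha}.$$

For any fixed $J$ and large $n$, use this bound successively at $s=0,2K,\dots,2(J-1)K$. We obtain $\Pr(\|G^{-1}\|>K^{4+6/\alpha}x^2)\le C^Jx^{-\alpha J}$. Since $J$ is arbitrary, the lemma follows. ∎

**Lemma 5.** The matrices $(V^\circ)^{-1}$, $V^{-1}$, $\hat\Omega^{-1}$ and $\hat\Gamma^{-1}$ are $\mathcal O(1)$. With $\Omega_0=\operatorname{diag}(V,\Gamma)$, we have $\hat\Omega^{-1}-\Omega_0^{-1}=\mathcal O(k^\rho\vartheta^{1/2})$.

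*Proof.* For $V^\circ$ we use a net argument in the manner of Findley and Wei (2002). Fix $J$ and put $l=\lfloor n/(2J+2)\rfloor$. For $0\le s<l$, let
$$V_s=\sum_{i=1}^JU_{K+s+il}U_{K+s+il}'.$$
For a unit vector $\mathbf v$ and $t\ge l$, consider the sum of the squared coefficients of $\epsilon_t,\dots,\epsilon_{t-l+1}$ in $\mathbf v'U_t$. It converges, uniformly in $\mathbf v$, to
$$B(1)^2\int_0^{1/(2J+2)}\Big\{\sum_jv_j\frac{x^{j-1}}{(j-1)!}\Big\}^2dx,$$
which is bounded away from zero. Assumption 2 and successive conditioning give $\Pr(\mathbf v'V_s\mathbf v\le4x^2)\le Cx^{\alpha J}$.

Let $0<x<1$, and fix an $x^2$-net of the unit sphere with at most $Cx^{-2d}$ points. If $\lambda_{\min}(V_s)\le x^2$ and $\|V_s\|\le x^{-2}$, some point of the net satisfies $\mathbf v'V_s\mathbf v\le4x^2$. Since $V_s=\mathcal O(1)$,
$$\Pr(\lambda_{\min}(V_s)\le x^2)\le Cx^{\alpha J-2d}+Cx^J.$$
For a given $q$, a large $J$ therefore gives $E\lambda_{\min}^{-q}(V_s)\le C$. For large $n$,
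$$\lambda_{\min}(V)\ge\lambda_{\min}(V^\circ)\ge N^{-1}\sum_{s<l}\lambda_{\min}(V_s).$$
Jensen's inequality now proves the first two claims. Thus $\Omega_0^{-1}=\mathcal O(1)$.

Lemmas 1 and 3(i) give $\hat\Omega-\Omega_0=\mathcal O(k^\rho\vartheta^{1/2})=\mathcal O(n^{-c})$. Hence the event $\{\|\Omega_0^{-1}\|\|\hat\Omega-\Omega_0\|>1/2\}$ has probability $O(n^{-M})$ for every $M$. Outside this event, $\|\hat\Omega^{-1}\|\le2\|\Omega_0^{-1}\|$.

At order $K$, undoing the $d$ differences writes $\mathbf y_t(K)=T\mathbf s_t$ with $\|T\|\le n^C$. The matrices $\hat\Omega$ of lower order are principal submatrices of the one of order $K$. Lemma 4 therefore gives $\hat\Omega^{-1}=\mathcal O(n^{C'})$, with $C'$ independent of the moment. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to every moment. So $\hat\Omega^{-1}=\mathcal O(1)$.

Finally, $\|\hat\Gamma^{-1}\|\le\|\hat\Omega^{-1}\|$ and $\hat\Omega^{-1}-\Omega_0^{-1}=\hat\Omega^{-1}(\Omega_0-\hat\Omega)\Omega_0^{-1}$. ∎

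The constant in the next lemma is known from Wei (1987) and Ing et al. (2010). We include a proof that covers our range of $K$.

**Lemma 6.** Let $\xi=U_{n'}'(V^\circ)^{-1}\mathbf g_U^\circ$, with $\xi=0$ if $d=0$. Then $U_n'V^{-1}\mathbf g_U=\xi+\mathcal O(n^{-c})$ and $E\xi^2\to d(d+1)$.

*Proof.* We have $U_{t,1}=N^{-1/2}\sum_{s\le t}z_s$ and $U_{t,j}=N^{-1}\sum_{s\le t}U_{s,j-1}$ for $j\ge2$. Hence $U_n-U_{n'}$, $V-V^\circ$ and $\mathbf g_U-\mathbf g_U^\circ$ are all $\mathcal O((m/n)^{1/2})$. Lemma 5 gives the first claim.

Let $\mathbb B$ be a standard Brownian motion, and let $\Phi_t\in\mathbb R^d$ consist of $\mathbb B_t$ and its first $d-1$ iterated integrals. Put
$$\Sigma_t=\int_0^t\Phi_s\Phi_s'\,ds,\qquad M_t=\int_0^t\Phi_s\,d\mathbb B_s,\qquad\Psi_t=\Phi_t'\Sigma_t^{-1}M_t.$$
Replacing $z_s$ by $B(1)\epsilon_s$ changes $U_t$ by $o(1)$ in $L^2$, uniformly in $t\le n$. It thus changes $(U_n,V,\mathbf g_U)$ by $o_p(1)$.

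After this replacement, apply the invariance principle and Theorem 2.2 of Kurtz and Protter (1991). By that theorem, if adapted integrands and martingale integrators of bounded variance converge jointly in the Skorokhod topology, then the stochastic integrals converge jointly with them. We obtain
$$(U_n,V,\mathbf g_U)\Rightarrow(B(1)\Phi_1,\,B(1)^2\Sigma_1,\,B(1)M_1).$$
By Lemma 5 and Fatou's lemma, $\Sigma_1^{-1}$ has all moments. Since $\xi=\mathcal O(1)$, it follows that $E\xi^2\to E\Psi_1^2$.

Itô's formula gives
$$d(M_t'\Sigma_t^{-1}M_t)=2\Psi_t\,d\mathbb B_t+d\log\det\Sigma_t-\Psi_t^2\,dt.$$
With $D_t=\operatorname{diag}(t,\dots,t^d)$, the triple $(\Phi_t,\Sigma_t,M_t)$ has the law of $(t^{-1/2}D_t\Phi_1,D_t\Sigma_1D_t,D_tM_1)$. Integrating over $[1,2]$ and taking expectations gives $0=d(d+1)\log2-E\Psi_1^2\log2$. ∎

We now decouple the latest observations. Let $\tilde\epsilon_s=\epsilon_s$ for $s>n'$. For all integers $s\le n'$, let $\tilde\epsilon_s$ be new independent standard normal variables. Define $\tilde{\mathbf z}_n$ and $\tilde e_n(k)$ by the same moving averages as $\mathbf z_n$ and $e_n(k)$, applied to $\tilde\epsilon$. They are independent of $\mathcal F_{n'}$ and have the stationary covariances. Put
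$$X_k=\sqrt N\tilde e_n(k)-\tilde{\mathbf z}_n'Q\mathbf g_z^\circ .$$

**Lemma 7.** For $d_0\le k\le l\le K$,
$$\mathcal E_k=X_k-\xi+\mathcal O(n^{-c}\ell_k^{1/2}),\qquad X_l-X_k=\mathcal O((\tau_l-\tau_k)^{1/2}).$$

*Proof.* By Lemmas 1 and 5,
$$\mathbf s_n'\hat\Omega^{-1}\mathbf g^e=\mathcal O(k|\gamma|_1)=\mathcal O(n^{-c}\ell_k^{1/2}).$$
With $S=V-W'\hat\Gamma^{-1}W$, block inversion gives
$$\mathbf s_n'\hat\Omega^{-1}\mathbf g=\mathbf z_n'\hat\Gamma^{-1}\mathbf g_z+(U_n-W'\hat\Gamma^{-1}\mathbf z_n)'S^{-1}(\mathbf g_U-W'\hat\Gamma^{-1}\mathbf g_z).\tag{A.9}$$

Let $J=\lceil1/c\rceil$ and $P_J=\sum_{j<J}Q(-\Delta Q)^j$. Lemmas 1(ii), 3(i) and 5 give
$$\hat\Gamma^{-1}-P_J=\hat\Gamma^{-1}\{(-\Delta Q)^J-(E\hat\Gamma-\Gamma)P_J\}=\mathcal O(1/n).$$
Parts (ii) and (iv) of Lemma 3 then yield
$$\mathbf z_n'\hat\Gamma^{-1}\mathbf g_z=\mathbf z_n'Q\mathbf g_z+\mathcal O(k/\sqrt n),\qquad W'\hat\Gamma^{-1}\mathbf z_n=\mathcal O((k/n)^{1/2}).$$
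Lemmas 1 and 5 give $W'\hat\Gamma^{-1}\mathbf g_z=\mathcal O(k/\sqrt n)$. Since $S^{-1}$ is a block of $\hat\Omega^{-1}$, they also give $S^{-1}-V^{-1}=\mathcal O(k/n)$. Now $k/\sqrt n\le n^{-c}k^{1/2}$. By Lemma 6, (A.9) therefore equals
$$\mathbf z_n'Q\mathbf g_z+\xi+\mathcal O(n^{-c}k^{1/2}).$$

Lemma 3(iii) gives $\mathbf z_n'Q(\mathbf g_z-\mathbf g_z^\circ)=\mathcal O((km/n)^{1/2})$. For large $n$ we have $K\le m/2$, so each coordinate of $\mathbf z_n-\tilde{\mathbf z}_n$ is $\mathcal O(\sum_{h\ge m/2}|b_h|)=\mathcal O(1/m)$. Hence $(\mathbf z_n-\tilde{\mathbf z}_n)'Q\mathbf g_z^\circ=\mathcal O(k/m)$. Lemma 1(i) gives $\sqrt N\{e_n(k)-\tilde e_n(k)\}=\mathcal O(\sqrt n/m)$. All three errors are $\mathcal O(n^{-c}k^{1/2})$, and the first claim follows from (A.2).

For the second claim, apply Gram–Schmidt in $L^2$ to $\tilde z_n,\tilde z_{n-1},\dots$ to obtain orthonormal variables $\tilde x_1,\tilde x_2,\dots$. Let $x_{t,j}$ be the same linear combinations of $z_t,z_{t-1},\dots$. Their coefficient vectors have bounded Euclidean norm, because $\|Q\|\le C$. Then
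$$\tilde{\mathbf z}_n'Q\mathbf g_z^\circ=\sum_{j\le k-d}\tilde x_j\zeta_j,\qquad \zeta_j=N^{-1/2}\sum_{t=K}^{n'-1}x_{t,j}\epsilon_{t+1}=\mathcal O(1).\tag{A.10}$$
Given $\mathcal F_{n'}$, the sum $\sum_{k-d<j\le l-d}\tilde x_j\zeta_j$ is linear in the independent variables $\tilde\epsilon_s$, with variance $\sum_{k-d<j\le l-d}\zeta_j^2$. By Burkholder's inequality it is $\mathcal O((l-k)^{1/2})$. Similarly, $\tilde e_n(l)-\tilde e_n(k)$ is linear in $\tilde\epsilon$ with variance $A_k-A_l$. Since $\tau_l-\tau_k=l-k+N(A_k-A_l)$, the claim follows. ∎

**Proof of Theorem 1.** Write $\mathcal L=NL_n^d(\mathbf w)\ge1$. The innovation $\epsilon_{n+1}$ is independent of $\mathcal F_n$, so $N$ times the excess MSPE equals $E(\sum_kw_k\mathcal E_k)^2$.

We have $E(X_k\mid\mathcal F_{n'})=0$, so $\xi$ is orthogonal to every $X_k$. Also $E\zeta_j=0$, so $\tilde e_n(k)$ is orthogonal to every $\tilde x_j\zeta_j$. Nested projections give $E\tilde e_n(i)\tilde e_n(j)=A_{\max(i,j)}$. Lemma 1(ii) gives $E\zeta_j^2=1+O(m/n)$, uniformly in $j$. By (A.10) and Lemma 6,
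$$E\Big(\sum_kw_kX_k-\xi\Big)^2=E\xi^2+\{1+o(1)\}\sum_{i,j}w_iw_j\{\min(i,j)-d\}+N\sum_{i,j}w_iw_jA_{\max(i,j)}.$$
This equals $\mathcal L\{1+o(1)\}$, uniformly in $\mathbf w$.

It remains to average the remainders of Lemma 7. The first formula in (3.3) and the monotonicity of $k_{\mathbf w}$ give
$$(1-u)^2k_{\mathbf w}(u)\le\mathcal L,\qquad u^2NA_{k_{\mathbf w}(u)}\le\mathcal L.$$
Since also $\ell_k\le Cn$,
$$\sum_kw_k\ell_k^{1/2}\le C\int_0^1\min(n^{1/2},\mathcal L^{1/2}/\underline u)\,du\le C\mathcal L^{1/2}\log n .$$
The averaged remainder thus has $L^2$ norm at most $Cn^{-c}\mathcal L^{1/2}\log n=o(\mathcal L^{1/2})$, uniformly in $\mathbf w$. ∎

**Proof of Proposition 1.** By (3.2), the objective equals $2\int_0^1\{uG_{k_{\mathbf w}(u)}+P_{k_{\mathbf w}(u)}\}\,du$. Since $G_k$ is nonincreasing, an order that strictly beats a smaller order at $u$ also does so at every larger $u$. The smallest pointwise minimizer is therefore nondecreasing in $u$, and it agrees almost everywhere with a quantile function. So the integral of the pointwise minimum is attained, which proves both directions. ∎

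**Lemma 8.** For $d_0\le k\le K$,
$$\mathrm{RSS}_k=\sum_t\epsilon_{t+1}^2-\tau_k+\nu_k,\qquad\nu_k=\mathcal O(\ell_k^{1/2}+k^{1+\rho}\vartheta^{1/2}).$$

*Proof.* We use (A.3). Burkholder's inequality gives $\sum_t\epsilon_{t+1}e_t(k)=\mathcal O((NA_k)^{1/2})$.

Write $\sum_te_t(k)^2=\epsilon'T'T\epsilon$, where $T$ is the convolution matrix of $\gamma$. The Frobenius norm of $T'T$ is at most $|\gamma|_1(NA_k)^{1/2}$. The mean of this form is $NA_k-\sum_t\sum_{h\ge t}\gamma_h^2=NA_k+O(1)$. By Whittle's inequality, $\sum_te_t(k)^2=NA_k+\mathcal O(\ell_k^{1/2})$.

By Lemmas 1 and 5, the last quadratic form in (A.3) equals $\mathbf g_z'Q\mathbf g_z+\mathcal O(1+k^{1+\rho}\vartheta^{1/2})$. Moreover,
$$\mathbf g_z'Q\mathbf g_z=\operatorname{tr}(Q\hat\Gamma)+\frac1N\sum_t\mathbf z_t'Q\mathbf z_t(\epsilon_{t+1}^2-1)+\frac2{\sqrt N}\sum_t\epsilon_{t+1}\mathbf z_t'Q\mathbf g_z([K,t-1]).$$
The trace is $k-d+\mathcal O(k^{1+\rho}\vartheta^{1/2})$. The other two terms are sums of martingale differences. The first is $\mathcal O(k/\sqrt n)$, and the second is $\mathcal O(k^{1/2})$ by Lemma 3(iii). ∎

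**Lemma 9.** Let $\hat s\ge0$ be any statistic with $|\hat s-\hat\sigma^2(K)|\le C\vartheta\hat\sigma^2(K)$, and let $\hat{\mathbf w}$ minimize (4.2). If $\lambda>0$, or if $\lambda=0$ and Assumption 5 holds, then (4.3) holds.

*Proof.* Write $r=r_n$, so that $1\le r\le Cn$. The letter $Z$ denotes a random variable with $1\le Z=\mathcal O(1)$ that does not depend on $k$, $l$ or $u$. It may change from line to line.

If $Y_{kl}=\mathcal O(1)$ uniformly, then $|Y_{kl}|\le Z(k+l)^\rho$ for all $k,l$ simultaneously. This holds because $\sum_{k,l}(k+l)^{-\rho q}<\infty$ for large $q$. The same is true with one index. In particular, Lemma 7 gives
$$|\mathcal E_k-\mathcal E_l|\le Z(k+l)^\rho\{|\tau_k-\tau_l|^{1/2}+n^{-c}(\ell_k+\ell_l)^{1/2}\}\le Z(\ell_k+\ell_l)^{1/2+\rho}.\tag{A.11}$$
This bound can be used at random orders.

Let $\hat k=\hat k(u)$ and $k^*=k^*(u)$ be the quantile functions of $\hat{\mathbf w}$ and $\mathbf w_n^*$. Nested projections give $N\hat\sigma^2_{\mathbf w}=\sum_{i,j}w_iw_j\mathrm{RSS}_{\max(i,j)}$. By Proposition 1, for almost every $u$, the order $\hat k$ minimizes $u\mathrm{RSS}_k+\hat s\,\mathrm{pen}(k)$ over $1\le k\le K$, and $f_{k^*}(u)=F(u)$.

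The function $F$ is concave and nonnegative, so $\max F\le2\int_0^1F\le r$. Since $f_k(u)\ge\underline u\,\ell_k$,
$$\ell_{k^*}\le r/\underline u,\qquad\min_k\ell_k=2F(1/2)\le2r.\tag{A.12}$$

*Step 1: the empirical criterion.* Lemma 8 at $k=K$ gives $\hat s-1=\mathcal O(\vartheta^{1/2}+A_K)$. Lemma 1(i) gives $KA_K\le C$. Put
$$\hat f_k(u)=u\Big(\mathrm{RSS}_k-\sum_t\epsilon_{t+1}^2\Big)+\hat s\,\mathrm{pen}(k).$$
Note that $f_k(u)=k-u\tau_k$. By Lemma 8, for all $k\ge d_0$ and all $u$,
$$\big|\hat f_k(u)-f_k(u)-\lambda(k^{2/3}+\vartheta^{1/3}k)\big|\le Zk^\rho\{u(NA_k)^{1/2}+k^{1/2}+k\vartheta^{1/2}\}.\tag{A.13}$$
Since $\vartheta\le k^{-\delta}$, taking $\rho\le c$ also gives
$$|\hat f_k(u)-f_k(u)|\le Z\ell_k^{1-c}.\tag{A.14}$$

*Step 2: orders below $d$.* Let $\bar k=\max(\hat k,d_0)$. If $\hat k<d$, minimality gives $u(\mathrm{RSS}_{\hat k}-\mathrm{RSS}_d)\le\hat s\,\mathrm{pen}(d)\le Z$. Apply the Cauchy–Schwarz inequality to the difference of the two coefficient vectors, in the Gram norm of AR($d$). This gives
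$$N\{\hat y_{n+1}(\hat k)-\hat y_{n+1}(d)\}^2\le(\mathrm{RSS}_{\hat k}-\mathrm{RSS}_d)\,U_n'V^{-1}U_n\le Z/u.$$
Since $u^{-1/2}$ is integrable, (3.2) yields
$$\sqrt N|\hat y_{n+1}(\hat{\mathbf w})-\hat y_{n+1}(\mathbf w_n^*)|\le Z+\int_0^1|\mathcal E_{\bar k}-\mathcal E_{k^*}|\,du.\tag{A.15}$$
Also $\mathrm{RSS}_{\bar k}\le\mathrm{RSS}_{\hat k}$, so
$$\hat f_{\bar k}(u)\le\min_{k\ge d_0}\hat f_k(u)+Z.\tag{A.16}$$

*Step 3: a bound on $\ell_{\bar k}$.* By (A.12), (A.14) and (A.16), $\hat f_{\bar k}(u)\le Zr$. Insert (A.13), and use $Zk^\rho u(NA_k)^{1/2}\le uNA_k/2+Z^2k^{2\rho}$. At $k=\bar k$ we get
$$(1-u)k+\tfrac12uNA_k+\lambda(k^{2/3}+\vartheta^{1/3}k)\le Z(r+k^{1/2+\rho}+k^{1+\rho}\vartheta^{1/2}).\tag{A.17}$$

Suppose first that $\lambda>0$, and take $\rho\le\delta/12$. Then $1/2+\rho<2/3$ and $k^{1+\rho}\vartheta^{1/2}\le(\vartheta^{1/3}k)^{1-\rho}$. By Young's inequality, the last two terms of (A.17) are absorbed by the $\lambda$ term, at the cost of a fixed power of $Z$. Hence $\ell_{\bar k}\le Zr/\underline u$.

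Suppose next that $\lambda=0$. Take $\rho\le\eta^2/4$ and put $\omega=r^{1-\eta/2}$. Assumption 5 gives $K\le Cr^{1/\eta}$ and $K^\rho(1+K/\sqrt n)\le C\omega^{1/2}$. So the right side of (A.17) is at most $Z\{r+(k\omega)^{1/2}\}$. It follows that
$$\bar k\le Z\Big\{\frac r{1-u}+\frac{\omega}{(1-u)^2}\Big\},\qquad uNA_{\bar k}\le Z(r+\bar k).$$
For $u<1/2$ these give $\ell_{\bar k}\le Zr/u$. For $u\ge1/2$ they give $\ell_{\bar k}\le Z(r+\bar k)$, and we also have $\bar k\le K$.

In both cases, therefore,
$$\ell_{\bar k}\le Z\{r/\underline u+\Lambda(u)\},\tag{A.18}$$
where $\Lambda=0$ if $\lambda>0$, and $\Lambda(u)=\min\{K,\omega(1-u)^{-2}\}$ if $\lambda=0$.

*Step 4: the ends of the interval.* Put $\beta=c/5$ and $u_0=r^{-\beta}/4$. By (A.11), (A.12) and (A.18),
$$\int_{\underline u<u_0}|\mathcal E_{\bar k}-\mathcal E_{k^*}|\,du\le Zr^{1/2+\rho}u_0^{1/2-\rho}+Z\int_0^1\Lambda(u)^{1/2+\rho}\,du.$$
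When $\lambda=0$, the last integral is at most $K^\rho\omega^{1/2}(1+\log K)$, and $K\le Cr^{1/\eta}$. For small $\rho$, the right side is thus at most $Zr^{1/2-\kappa}$ for some $\kappa>0$.

*Step 5: the middle of the interval.* Let $u_0\le u\le1-u_0$. Then $\ell_{\bar k}+\ell_{k^*}\le Zr/u_0^2$. By (A.14) and (A.16),
$$f_{\bar k}(u)\le F(u)+\psi,\qquad\psi=Zr^{1-c}/u_0^2 .$$
Put $h=u_0^2$. For every $k$ we have $f_k(u)\mp h\tau_k=f_k(u\pm h)\ge F(u\pm h)$. So both $k=\bar k$ and $k=k^*$ satisfy
$$F(u-h)-F(u)-\psi\le h\tau_k\le F(u)-F(u+h)+\psi.$$
Therefore
$$h|\tau_{\bar k}-\tau_{k^*}|\le2F(u)-F(u+h)-F(u-h)+2\psi .$$

Since $F$ is concave and $0\le F\le r$, it is Lipschitz with constant $2r/u_0$ on $[u_0/2,1-u_0/2]$. The integral of the second difference over $[u_0,1-u_0]$ telescopes to
$$\Big(\int_{u_0-h}^{u_0}-\int_{1-u_0-h}^{1-u_0}\Big)\{F(u+h)-F(u)\}\,du\le4h^2r/u_0 .$$
Consequently,
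$$\int_{u_0}^{1-u_0}|\tau_{\bar k}-\tau_{k^*}|\,du\le4ru_0+Zr^{1-c}u_0^{-4}\le Zr^{1-\beta}.$$
By (A.11), Jensen's inequality and $n^{-c}\le Cr^{-c}$,
$$\int_{u_0}^{1-u_0}|\mathcal E_{\bar k}-\mathcal E_{k^*}|\,du\le Z(r/u_0^2)^\rho\{r^{(1-\beta)/2}+r^{1/2-c}/u_0\}.$$
For small $\rho$ this is at most $Zr^{1/2-\beta/4}$.

Steps 4 and 5 and (A.15) give $\sqrt N|\hat y_{n+1}(\hat{\mathbf w})-\hat y_{n+1}(\mathbf w_n^*)|\le Zr^{1/2-\kappa}$ for some $\kappa\in(0,1/2)$. This is (4.3). ∎

**Proof of Theorem 2.** Lemma 9 gives (4.3). The weights $\hat{\mathbf w}$ are $\mathcal F_n$-measurable, so the excess MSPE is $\|y_{n+1}-\epsilon_{n+1}-\hat y_{n+1}(\hat{\mathbf w})\|_2^2$. By the triangle inequality, (4.3) and Theorem 1, the square root of the ratio in (4.1) is $1+o(1)+O(r_n^{-\kappa})$. ∎

**Proof of Theorem 3.** Lemma 9 applies directly to MMA. For the other two criteria, note that $\hat\sigma^2(K)>0$ almost surely for large $n$. Indeed, the matrix $(y_{i+j-1})_{i,j\le K+1}$ is almost surely invertible, as in Lemma 4.

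Let $\hat{\mathbf w}$ minimize SMA or AMA. Set, respectively,
$$\hat s=\frac{N\hat\sigma^2_{\hat{\mathbf w}}}{N+2\sum_k\hat w_kk}\qquad\text{or}\qquad\hat s=\hat\sigma^2_{\hat{\mathbf w}}.$$
At $\hat{\mathbf w}$, the gradient of the criterion is a positive multiple of the gradient of (4.2), with $\lambda=0$ and this $\hat s$ held fixed. The function (4.2) is convex, so the first-order condition on the simplex shows that $\hat{\mathbf w}$ minimizes it.

Comparing $\hat{\mathbf w}$ with the vertex AR($K$) gives
$$\hat\sigma^2(K)\le\hat\sigma^2_{\hat{\mathbf w}}\le e^{2K/N}\hat\sigma^2(K).$$
Hence $\hat s$ satisfies the hypothesis of Lemma 9. The proof of Theorem 2 now applies. ∎

**Proof of Corollary 1.** For fixed $x>0$, the assumptions give $\min_{d_0\le k\le K}(k+xNA_k)\sim C'(xN)^\theta$, where $C'$ does not depend on $x$. Taking $x=u/(1-u)$ yields
$$F(u)/\min_k\ell_k\to u^\theta(1-u)^{1-\theta}.$$
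This ratio is at most one. By (3.3) and dominated convergence,
$$\frac{r_n}{\min_k\ell_k}\to2\int_0^1u^\theta(1-u)^{1-\theta}\,du=\frac{\pi\theta(1-\theta)}{\sin\pi\theta}.$$
The limit is below one because $u^\theta(1-u)^{1-\theta}<\theta u+(1-\theta)(1-u)$ for $u\ne1/2$. By Theorem 2 or 3, the numerator in the corollary is asymptotic to $r_n/N$. By Theorem 1 at the vertices, the denominator is asymptotic to $\min_k\ell_k/N$. ∎
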